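# A Short Proof that the Lovász–Schrijver Operator Derives Antiweb Inequalities from Clique Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battista, Rossi and Smriglio proved that one application of the Lovász–Schrijver operator $N_+(\cdot)$ to the clique relaxation of the stable set problem yields all antiweb inequalities. Their proof uses a lemma of Lovász and Schrijver to fix a variable to one, deletes the corresponding closed neighborhood, and partitions the remaining graph into cliques. We give a proof that consists of two chains of inequalities and starts from the definition of the operator. It covers the antiweb by consecutive cliques until the starting vertex is counted twice, and this second occurrence does the rounding. We also include short proofs of the other theorems of that paper, in particular that the lifted clique and nodal formulations are at least as strong as the theta relaxation.

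## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph. The *Stable Set Problem* (SSP) asks for the largest size $\alpha(G)$ of a vertex set that spans no edge. The incidence vectors of these sets are the integer points of
$$\operatorname{FRAC}(G)=\{x\in[0,1]^V:\ x_i+x_j\le 1,\ \{i,j\}\in E\},$$
and their convex hull is denoted by $\operatorname{STAB}(G)$. A standard way to assess a relaxation of $\operatorname{STAB}(G)$ is to ask which of the classical valid inequalities it implies.

Lovász [7] bounded $\alpha(G)$ by the value $\theta(G)$ of a semidefinite program (SDP), and Schrijver [10] tightened this bound by adding nonnegativity constraints. Later, Lovász and Schrijver [8] defined the operator $N_+(\cdot)$ and derived the clique, odd hole, odd antihole and odd wheel inequalities from $N_+(\operatorname{FRAC}(G))$. Giandomenico and Letchford [4] added the web inequalities to this list. Giandomenico, Letchford, Rossi and Smriglio [5] obtained both web and antiweb inequalities with a different, linear operator, which multiplies clique inequalities by one another.

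More recently, Battista, Rossi and Smriglio [1] applied $N_+(\cdot)$ to formulations based on clique and nodal inequalities. Three of their four theorems are containments that can be read off the lifted constraints. The one that calls for a combinatorial argument, [1, Theorem 2], states that $N_+(\operatorname{QSTAB}(G))$ satisfies every antiweb inequality, where $\operatorname{QSTAB}(G)$ is the clique relaxation.

This paper gives a simpler proof of that theorem. An antiweb inequality has the form $\sum_{j\in W}x_j\le m$. The observation behind the proof is that $m+1$ consecutive cliques, laid end to end from a vertex $i$, cover all of $W$ and then reach $i$ again. Hence the clique inequalities already imply
$$\sum_{j\in W}x_j+x_i\le m+1,\qquad i\in W. \tag{1}$$
When (1) is multiplied by $x_i$, the extra terms on the two sides cancel, because $x_i^2=x_i$. Summing over $i$ then finishes the proof.

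The argument appears in Section 4.1 and relies on no earlier result. The three containment theorems of [1] are proved in Sections 4.1 and 4.2, by condensed versions of the original arguments. Section 4.3 compares the new proof with previous work.

## 2 Preliminaries

We write $\Gamma(i)$ for the set of neighbors of a vertex $i$, and $G[S]$ for the subgraph induced by $S\subseteq V$. For $x\in\mathbb R^V$ we put $x(S)=\sum_{j\in S}x_j$. The notation $Y\succeq0$ means that $Y$ is symmetric and positive semidefinite.

### 2.1 The operator $N_+(\cdot)$

Let $P\subseteq[0,1]^V$ be given by a linear system that includes the bounds $0\le x_j\le 1$. The set $M_+(P)$ consists of the matrices
$$Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0,\qquad X_{ii}=x_i\quad(i\in V),$$
such that, for every inequality $a^\top x\le b$ of the system and every $i\in V$,
$$\sum_{j\in V}a_jX_{ij}\le b\,x_i, \tag{2}$$
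$$\sum_{j\in V}a_j(x_j-X_{ij})\le b\,(1-x_i). \tag{3}$$
These are the linearized products of $a^\top x\le b$ with $x_i$ and with $1-x_i$. The set $N_+(P)$ is the projection of $M_+(P)$ onto the variables $x$.

Every $Y\in M_+(P)$ satisfies $X_{ij}\ge0$, which is (2) for the bound $-x_j\le0$. It also satisfies
$$x(S)^2\le\sum_{i\in S}\sum_{j\in S}X_{ij},\qquad S\subseteq V. \tag{4}$$
Indeed, (4) is the inequality $v^\top Yv\ge0$ for $v=(-x(S),\chi^S)$, where $\chi^S$ is the incidence vector of $S$.

## 3 Relaxations of the SSP

### 3.1 Linear relaxations

The clique relaxation is
$$\operatorname{QSTAB}(G)=\{x\in[0,1]^V:\ x(C)\le1\text{ for every maximal clique }C\}.$$
If $\mathcal C$ is a family of cliques that covers all edges, then $\operatorname{QSTAB}(G,\mathcal C)$ is defined in the same way, with $C$ ranging over $\mathcal C$.

Antiwebs go back to Trotter [11]. We use the terminology of [1]; some authors, including those of [2], call these graphs webs. For integers $q>1$ and $p>2q+1$, the *$(p,q)$-antiweb* has the residues modulo $p$ as its vertices. Two distinct vertices are adjacent when their cyclic distance is less than $q$, so any $q$ consecutive vertices form a clique. If $W\subseteq V$ induces this graph, the associated *antiweb inequality* is
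$$x(W)\le\lfloor p/q\rfloor.$$

The nodal formulations are due to Della Croce and Tadei [3] and to Murray and Church [9]. For $r\in\mathbb R_+^V$, let
$$\operatorname{NOD}(G,r)=\{x\in[0,1]^V:\ x(\Gamma(i))+r_ix_i\le r_i,\ i\in V\}.$$
As in [1], we write $r=\alpha$, $r=\theta$ and $r=\Gamma$ for the choices $r_i=\alpha(G[\Gamma(i)])$, $r_i=\theta(G[\Gamma(i)])$ and $r_i=|\Gamma(i)|$.

### 3.2 SDP relaxations

The *theta body* $\operatorname{TH}(G)$ is the set of vectors $x$ for which some matrix $X$ satisfies
$$\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0,\qquad X_{ii}=x_i\ \ (i\in V),\qquad X_{ij}=0\ \ (\{i,j\}\in E).$$
Requiring in addition that all entries of $X$ be nonnegative gives Schrijver's relaxation $\operatorname{TH}^+(G)$. The maxima of $x(V)$ over these sets are $\theta(G)$ and $\theta^+(G)$. Since
$$\operatorname{STAB}(G)\subseteq\operatorname{TH}^+(G)\subseteq\operatorname{TH}(G)\subseteq[0,1]^V,$$
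we have $\alpha(G)\le\theta^+(G)\le\theta(G)\le|V|$.

## 4 Strength of the lifted relaxations

### 4.1 Relaxation $M_+(\operatorname{QSTAB}(G))$

Every matrix in $M_+(\operatorname{QSTAB}(G))$ satisfies the *clique-variable* inequalities of [5]:
$$\sum_{j\in C}X_{ij}\le x_i\qquad\text{for every clique }C\text{ and every }i\in V. \tag{5}$$
To see this, apply (2) to a maximal clique containing $C$ and drop the extra terms, which are nonnegative.

**Example 1.** Let $W=\{1,\dots,10\}$ induce the $(10,3)$-antiweb. The four cliques
$$\{1,2,3\},\quad\{4,5,6\},\quad\{7,8,9\},\quad\{10,1,2\}$$
cover $W$, and two of them contain vertex $1$. Adding their inequalities (5) for $i=1$ gives $x_1+\sum_{j\in W}X_{1j}\le4x_1$, that is, $\sum_{j\in W}X_{1j}\le 3x_1$. The analogous bound holds at every vertex. By (4) we get $x(W)^2\le3x(W)$, and so $x(W)\le3$.

The general case is no longer than the example.

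**Theorem 1** ([1, Theorem 2]). *For every graph $G$, all antiweb inequalities are valid for $N_+(\operatorname{QSTAB}(G))$. More generally, let $1\le q\le p$, and let $W$ be a set of $p$ vertices, labeled modulo $p$ so that any $q$ consecutive ones form a clique. Then every $x\in N_+(\operatorname{QSTAB}(G))$ satisfies $x(W)\le\lfloor p/q\rfloor$.*

*Proof.* Let $X$ be a matrix that lifts $x$ to $M_+(\operatorname{QSTAB}(G))$, and put $m=\lfloor p/q\rfloor$. For every $i\in W$,
$$x_i+\sum_{j\in W}X_{ij}\;=\;\sum_{t=0}^{p}X_{i,i+t}\;\le\;\sum_{k=0}^{m}\ \sum_{t=kq}^{kq+q-1}X_{i,i+t}\;\le\;(m+1)\,x_i. \tag{6}$$
The equality holds because $X_{ii}=x_i$ occurs twice, at $t=0$ and at $t=p$. The first inequality holds because $p<(m+1)q$ and the entries of $X$ are nonnegative. The second is (5), applied to each inner sum.

Cancel $x_i$ in (6), sum over $i\in W$ and use (4):
$$x(W)^2\;\le\;\sum_{i\in W}\sum_{j\in W}X_{ij}\;\le\;m\,x(W).$$
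Hence $x(W)\le m$. ∎

**Remark 1.** The proof uses (5) only for the $p$ sets of $q$ consecutive vertices of $W$. The conclusion therefore holds for the compact relaxation $N_+(\operatorname{QSTAB}(G,\mathcal C))$ whenever each of these sets lies in a member of $\mathcal C$.

We next compare the clique and edge formulations.

**Theorem 2** ([1, Theorem 1 and Section 4.1]). *For every family $\mathcal C$ of cliques covering the edges of $G$,*
$$M_+(\operatorname{QSTAB}(G))\subseteq M_+(\operatorname{QSTAB}(G,\mathcal C))\subseteq M_+(\operatorname{FRAC}(G)).$$
*The projections of all three sets lie in $\operatorname{TH}^+(G)$.*

*Proof.* Conditions (2) and (3) are linear in $(a,b)$, so they extend to nonnegative combinations of the defining inequalities. The inequality of a clique is the sum of the inequality of any clique containing it and some bounds $-x_j\le0$. This gives both inclusions.

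For an edge $\{i,j\}$, condition (2) reads $X_{ij}+X_{ii}\le x_i$. Since $X_{ii}=x_i$ and the entries of $X$ are nonnegative, $X_{ij}=0$. Thus all constraints defining $\operatorname{TH}^+(G)$ hold. ∎

### 4.2 Relaxation $M_+(\operatorname{NOD}(G,r))$

The cancellation of the diagonal term also settles the nodal case.

**Theorem 3** ([1, Theorem 3]). *For every $r\in\mathbb R_+^V$, we have $N_+(\operatorname{NOD}(G,r))\subseteq\operatorname{TH}^+(G)$. In particular, the resulting bound on $x(V)$ is at most $\theta^+(G)$.*

*Proof.* Condition (2), for the nodal inequality of $i$ and the multiplier $x_i$, is
$$\sum_{j\in\Gamma(i)}X_{ij}+r_iX_{ii}\le r_ix_i.$$
The two terms containing $r_i$ cancel. As the entries of $X$ are nonnegative, $X_{ij}=0$ for every $j\in\Gamma(i)$. Thus all constraints defining $\operatorname{TH}^+(G)$ hold. ∎

**Theorem 4** ([1, Theorem 4]). *$M_+(\operatorname{NOD}(G,\alpha))\subseteq M_+(\operatorname{NOD}(G,\theta))\subseteq M_+(\operatorname{NOD}(G,\Gamma))$.*

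*Proof.* By Section 3.2, the three choices of $r_i$ are in nondecreasing order. Raising $r_i$ by $\delta\ge0$ amounts to adding $\delta$ times the bound $x_i\le1$ to the nodal inequality. The inclusions follow from the linearity of (2) and (3) in $(a,b)$. ∎

### 4.3 Comparison with previous proofs

The closest earlier argument for Theorem 1 is the one in [1]. It has three steps.

1. It invokes a lemma of Lovász and Schrijver ([8, Lemma 1.5]; see also [6, Lemma 3.5]). For $a\ge0$ and $b\ge0$, the lemma says that $a^\top x\le b$ is valid for $N_+(P)$ if it is valid on every face $P\cap\{x_i=1\}$ with $a_i>0$. To prove the lemma, one rescales the nonzero columns of $Y$ to points of these faces and then uses positive semidefiniteness.
2. On the face $x_i=1$, the variables of the neighbors of $i$ vanish. The problem is thereby transferred to the clique relaxation of the graph obtained by deleting $i$ and $\Gamma(i)$.
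3. The $p-2q+1$ remaining vertices are identified and partitioned into $m-1$ cliques, the last of which may be shorter than the others.

Step 3 could be replaced by an appeal to the perfection of the remaining graph, which follows from the proof of [2, Lemma 9]. That route keeps the first two steps and adds the integrality theorem for consecutive-ones matrices.

The proof in Section 4.1 borrows two ideas. Passing from bounds on the row sums of $X$ to a linear inequality through (4) is the semidefinite step of Lovász and Schrijver [8]. Adding the inequalities of consecutive cliques is standard, and appears in both [1] and [2].

What we have not seen elsewhere is the use of a cover that overlaps at $i$. It replaces the passage to faces, the deletion of the neighborhood and the partition of the remaining graph by the single line (6). The only arithmetic left is $p<(m+1)q$.

The new proof also needs less information about the relaxation. Step 2 rests on the equations $X_{ij}=0$ for edges, and these are never used in the proof of Theorem 1. In fact, the inequality between the two ends of (6) is just (1) multiplied by $x_i$. So $x(W)\le m$ is already valid for $N_+(R)$, where $R$ is defined by the bounds and the $p$ inequalities (1). For $m\ge2$, the polytope $R$ contains the incidence vector of every edge, and $M_+(R)$ therefore implies none of these equations.

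The semidefinite step cannot simply be omitted. Let $m\ge2$, $q\ge3$ and $p=mq+q-1$. Bianchi, Escalante and Montelar [2, Lemma 14] show that the operator without the condition $Y\succeq0$ (but with $Y$ symmetric) needs $q-1$ rounds to derive the antiweb inequality from the clique relaxation.

## 5 Conclusions

Every antiweb inequality follows from the $p$ linear inequalities (1): multiply the $i$-th by $x_i$, add the results, and apply one instance of positive semidefiniteness. This proves the antiweb theorem of [1] directly from the definition of $N_+(\cdot)$, in any ambient graph and whether or not the antiweb is induced. It also identifies a sufficient set of lifted constraints. None of them is a product with $1-x_i$, which is consistent with the small role that such products play in the experiments of [1].
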